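# AN ELEMENTARY PROOF OF GLOBAL CONVERGENCE OF ACCELERATED PROXIMAL ALTERNATING MAXIMIZATION FOR L1-PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Wang, Liu, and So that the accelerated proximal alternating maximization (APAM) method converges to a critical point of the $\ell_1$-PCA problem from every initialization. Their proof rests on the Kurdyka-Łojasiewicz (KŁ) inequality for nonsmooth semialgebraic functions and an abstract convergence theorem for descent methods. We give a short, self-contained proof that uses neither. First, we read the iteration as an ascent sequence for one polynomial. Second, we bound its steps by those of a comparison sequence that splits into finitely many coordinatewise monotone subsequences. The sum of the steps is then finite by telescoping. The proof needs only calculus, linear algebra, and the fact that two coprime plane curves meet in finitely many points. It also covers a larger range of step sizes.

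***Index Terms***— $\ell_1$-PCA, extrapolation, proximal alternating maximization, global convergence, elementary proof

## 1. INTRODUCTION

Principal component analysis (PCA) summarizes a data matrix $X\in\mathbb R^{D\times N}$ by a subspace of dimension $K\le D$. Its usual quadratic objective gives great weight to outliers. A more robust model, called $\ell_1$-PCA, is

$$\max_{B\in\mathbb R^{D\times K}}\ \|X^TB\|_1\quad\text{s.t.}\quad B^TB=I,\tag{1.1}$$

where $\|\cdot\|_1$ sums the absolute values of the entries.

Wang, Liu, and So [8] introduced the APAM method for Problem (1.1) and proved that its whole sequence of iterates converges to a critical point [8, Theorem 3.5]. They state decrease and subgradient estimates for a nonsmooth Lyapunov function and then invoke two general results. One is the KŁ inequality for nonsmooth semialgebraic functions [2, 7], which depends on the structure theory of semialgebraic or subanalytic sets. The other is the convergence theorem of Attouch *et al.* [1, Theorem 2.9]. Later, the same authors [9] obtained linear convergence for a variant whose auxiliary variable has entries $\pm1$, by computing a KŁ exponent. Yang [10] gave elementary finite-step results for that variant and related schemes. Both works exploit the finiteness of the set of sign patterns. They do not cover APAM, whose auxiliary variable ranges over a solid box.

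In this work, we prove the theorem of [8] without any Łojasiewicz-type inequality, quantifier elimination, or subdifferential calculus. The main step is to replace each iterate by a point that has the same value of a polynomial Lyapunov function, has no larger gradient, and lies on a fixed algebraic curve. Taylor's formula shows that the steps of the algorithm are at most a constant times the steps along the curve, and the latter telescope.

Several ingredients have precedents. Comparison with a curve of small gradients, the *talweg*, goes back to Kurdyka's proof of the KŁ inequality [7] and was developed by Bolte *et al.* [3]. This is the earlier idea closest to ours. Here the comparison is made directly on the discrete steps, and the curve comes from a characteristic polynomial. For the latter we borrow a device used by Hanzon and Jibetean [6]: adding high even powers to a polynomial turns its stationarity conditions into an eigenvalue problem. Lagrangians are familiar Lyapunov functions (see, e.g., [4]), and the quadratic term that absorbs the extrapolation is taken from [8].

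Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm, and $L$ is the spectral norm of $X$.

## 2. ACCELERATED PAM FOR $\ell_1$-PCA

Put $\mathcal A=[-1,1]^{N\times K}$, $\mathcal B=\{B\in\mathbb R^{D\times K}:B^TB=I\}$, and $H(A,B)=\langle XA,B\rangle$. Problem (1.1) amounts to maximizing $H$ over $\mathcal A\times\mathcal B$. The method of [8] is as follows, where $\Pi_{\mathcal A}$ clips each entry to $[-1,1]$.

> **Algorithm 1 (APAM).** Take $\alpha,\beta>0$, $\theta\in[0,1]$, $A^0\in\mathcal A$, and $Y^0=B^0\in\mathcal B$. For $k=1,2,\ldots$, set
>
> 1. $A^k=\Pi_{\mathcal A}[A^{k-1}+\alpha X^TY^{k-1}]$;
> 2. $B^k=UV^T$, where $B^{k-1}+\beta XA^k=U\Lambda V^T$ is any singular value decomposition with $U\in\mathcal B$ and $V\in\mathbb R^{K\times K}$ orthogonal;
> 3. $Y^k=B^k+\theta(B^k-B^{k-1})$.

A pair $(A,B)\in\mathcal A\times\mathcal B$ is *critical*, and $B$ is a *critical point* of (1.1), if

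$$\langle A,X^TB\rangle=\|X^TB\|_1\quad\text{and}\quad XA=BS\ \text{ for some symmetric }S.\tag{2.1}$$

These conditions say that $X^TB$ is normal to $\mathcal A$ at $A$ and that $XA$ is normal to $\mathcal B$ at $B$. They are therefore the criticality condition $0\in\partial\Psi(A,B)$ of [8], written out.

Our only assumption is

$$\alpha\beta\theta^2L^2<2.\tag{2.2}$$

The theorem in [8] inherits from [8, Lemma 3.1] the hypotheses $\alpha\theta L<1$ and $\beta\theta L\le1$, which imply (2.2). Section 4 shows that some restriction on the step sizes is necessary.

## 3. CONVERGENCE ANALYSIS OF APAM

Set $b_0=0$ and, for $k\ge1$,

$$a_k=\|A^k-A^{k-1}\|,\qquad b_k=\|B^k-B^{k-1}\|,\qquad d_k=(a_k^2+b_k^2+b_{k-1}^2)^{1/2}.$$

Our goal is $\sum_k d_k<\infty$. Each update supplies a multiplier. For the first, let

$$G^k=X^TY^{k-1}-(A^k-A^{k-1})/\alpha .$$

Since $\alpha G^k$ is the amount removed by clipping, $A^k_{ij}=\operatorname{sign}G^k_{ij}$ whenever $G^k_{ij}\ne0$. In particular,

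$$\langle G^k,A^k\rangle=\|G^k\|_1.\tag{3.1}$$

For the second, the symmetric matrix $S^k=(V\Lambda V^T-I)/\beta$ satisfies

$$XA^k-B^kS^k=(B^k-B^{k-1})/\beta.\tag{3.2}$$

By (2.2), we can fix $\gamma$ with $\alpha\theta^2L^2/4<\gamma<1/(2\beta)$. Our Lyapunov function is the following polynomial in unconstrained variables:

$$f(A,B,M,S,s)=H(A,B)+\frac12\sum_{i,j}M_{ij}^2(1-A_{ij}^2)+\frac12\langle S,I-B^TB\rangle-\gamma s^2.$$

We evaluate it at $z^k=(A^k,B^k,M^k,S^k,b_k)$, where $M^k_{ij}=|G^k_{ij}|^{1/2}$. The sequence $\{z^k\}$ is bounded because $\mathcal A$ and $\mathcal B$ are.

**Lemma 3.1** (Polynomial Ascent)**.** *There are constants $c,C>0$ such that, for all $k\ge2$,*

$$f(z^k)-f(z^{k-1})\ge c\,d_k^2,\qquad \|\nabla f(z^k)\|\le C\,d_k.\tag{3.3}$$

*Proof.* By (3.1), $\langle G^k,A^k-A^{k-1}\rangle\ge0$. Substituting the definitions of $G^k$ and $Y^{k-1}$ gives

$$H(A^k,B^{k-1})-H(A^{k-1},B^{k-1})\ge a_k^2/\alpha-\theta La_kb_{k-1}.$$

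The matrix $B^k$ maximizes $\langle B^{k-1}+\beta XA^k,\cdot\,\rangle$ over $\mathcal B$, with value $\operatorname{tr}\Lambda$. Comparing it with $B^{k-1}$ gives

$$H(A^k,B^k)-H(A^k,B^{k-1})\ge\langle B^{k-1},B^{k-1}-B^k\rangle/\beta=b_k^2/(2\beta).$$

Since $f(z^k)=H(A^k,B^k)-\gamma b_k^2$, we obtain

$$f(z^k)-f(z^{k-1})\ge\Big(\frac{a_k^2}{\alpha}-\theta La_kb_{k-1}+\gamma b_{k-1}^2\Big)+\Big(\frac1{2\beta}-\gamma\Big)b_k^2.$$

By the choice of $\gamma$, this quadratic form in $(a_k,b_{k-1},b_k)$ is positive definite. This proves the first inequality.

For the second, at $z^k$ we have $\nabla_Mf=0$, $\nabla_Sf=0$, $\partial_sf=-2\gamma b_k$, and

$$\begin{aligned}\nabla_Af&=X^TB^k-G^k=X^T(B^k-Y^{k-1})+(A^k-A^{k-1})/\alpha,\\ \nabla_Bf&=XA^k-B^kS^k=(B^k-B^{k-1})/\beta.\end{aligned}$$

It remains to note that $\|B^k-Y^{k-1}\|\le b_k+\theta b_{k-1}$. ∎

The next three lemmas apply to arbitrary polynomials. The first constructs the comparison points.

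**Lemma 3.2** (Comparison Points)**.** *Let $f$ be a real polynomial on $\mathbb R^n$ and let $R>0$. There are nonzero polynomials $Q_1,\ldots,Q_n\in\mathbb R[t,y]$ with the following property. For every $z$ with $\|z\|=R$, there is a $w$ with $\|w\|=R$ and*

$$f(w)=f(z),\qquad\|\nabla f(w)\|\le\|\nabla f(z)\|,\qquad Q_i(f(z),w_i)=0\quad(1\le i\le n).$$

*Proof.* Fix an odd integer $m>\max\{4,2\deg f\}$ and define

$$p_{\lambda,t}(x)=\lambda^2\Big[(f(x)-t)^2+(\|x\|^2-R^2)^2\Big]+\lambda\|\nabla f(x)\|^2+\sum_{j=1}^n\frac{x_j^{m+1}}{m+1}.$$

The equations $\nabla p_{\lambda,t}(x)=0$ have the form

$$x_j^m=q_j(\lambda,t,x)\qquad(1\le j\le n),\tag{3.4}$$

where each $q_j$ is a polynomial of total degree less than $m$ in $x$.

Let $v(x)$ be the vector of all monomials in $x$ whose exponents are each less than $m$. Replacing a factor $x_j^m$ by $q_j$ lowers the degree in $x$. Repeated replacement therefore turns any monomial into a combination of the entries of $v(x)$ with coefficients in $\mathbb R[\lambda,t]$. Hence there are square matrices $T_i(\lambda,t)$ with polynomial entries such that (3.4) implies

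$$x_i\,v(x)=T_i(\lambda,t)\,v(x).$$

One entry of $v(x)$ is $1$, so $x_i$ is an eigenvalue. Thus every solution of (3.4) satisfies

$$\chi_i(\lambda,t,x_i)=0,\qquad\text{where }\chi_i(\lambda,t,y)=\det(yI-T_i(\lambda,t)).$$

The polynomial $\chi_i$ is monic in $y$, hence nonzero. Let $\lambda^{e_i}Q_i(t,y)$ be its leading term as a polynomial in $\lambda$. Then $Q_i\neq0$, and $Q_i$ does not depend on $z$.

Now, given $z$, put $t=f(z)$. For $\lambda\ge1$, the coercive polynomial $p_{\lambda,t}$ has a global minimizer $x^\lambda$. It solves (3.4), and

$$p_{\lambda,t}(x^\lambda)\le p_{\lambda,t}(z)=\lambda\|\nabla f(z)\|^2+O(1)\qquad(\lambda\to\infty).\tag{3.5}$$

All summands of $p_{\lambda,t}$ are nonnegative. Dividing (3.5) by $\lambda^2$ shows that $f(x^\lambda)\to t$ and $\|x^\lambda\|\to R$. So $x^\lambda\to w$ along some sequence $\lambda\to\infty$, with $f(w)=t$ and $\|w\|=R$. Dividing (3.5) by $\lambda$ gives $\|\nabla f(w)\|\le\|\nabla f(z)\|$ in the limit. Dividing $\chi_i(\lambda,t,x_i^\lambda)=0$ by $\lambda^{e_i}$ likewise gives $Q_i(t,w_i)=0$. ∎

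The next lemma is a standard property of plane curves. Its proof uses the fact that *two polynomials in $\mathbb R[t,y]$ with no nonconstant common factor have finitely many common zeros*, a consequence of the Euclidean algorithm [5, Section 1.6]. Monotonicity is meant in the weak sense.

**Lemma 3.3** (Monotone Splitting)**.** *Let $J\subseteq\mathbb N$, and let $(t_k,y_k)_{k\in J}$ be real zeros of a nonzero $Q\in\mathbb R[t,y]$, with $t_k$ bounded and strictly increasing. Then $J$ splits into finitely many classes on each of which $y_k$ is monotone.*

*Proof.* Assign each $k$ to an irreducible factor of $Q$ that vanishes at $(t_k,y_k)$. Since a finite set splits into singletons, we may assume that $Q$ is irreducible and $J$ is infinite. As the $t_k$ are distinct, $Q$ involves $y$. If $Q$ does not involve $t$, then $y_k$ takes finitely many values and we are done.

Otherwise, $\partial_tQ$ and $\partial_yQ$ are nonzero and of lower degree than $Q$, so each has finitely many zeros in common with $Q$. Let $t^*=\sup t_k$. Choose an interval $(\tau,t^*)$ that avoids the $t$-coordinates of these zeros and the roots of the leading coefficient of $Q$ in $y$. On this interval, the real roots of $Q(t,\cdot)$ are simple and locally bounded. By the implicit function theorem, they form finitely many $C^1$ functions on $(\tau,t^*)$. Each has derivative $-\partial_tQ/\partial_yQ\ne0$ and is therefore monotone. All but finitely many points $(t_k,y_k)$ lie on their graphs. Take one class for each graph and a singleton for each remaining index. ∎

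**Lemma 3.4** (Summable Steps)**.** *Let $f$ be a real polynomial on $\mathbb R^n$. If a bounded sequence $\{z^k\}$ and numbers $d_k\ge0$ satisfy (3.3) for all $k\ge2$, then $\sum_kd_k<\infty$.*

*Proof.* Choose $R>\sup_k\|z^k\|$ and append to $z^k$ the coordinate $(R^2-\|z^k\|^2)^{1/2}$, on which $f$ does not depend. We may thus assume that $\|z^k\|=R$ for all $k$. Let $w^k$ be the point that Lemma 3.2 provides for $z^k$.

The values $t_k=f(z^k)$ are bounded and nondecreasing, and they increase strictly along $J=\{k\ge2:d_k>0\}$. Apply Lemma 3.3 to $(t_k,w_i^k)_{k\in J}$ for each $i$, and intersect the resulting classes. This splits $J$ into finitely many classes, on each of which every coordinate of $w^k$ is monotone.

Let $l<k$ be consecutive members of one class, and put $\delta=\|w^k-w^l\|$. Let $\kappa$ bound the norm of $\nabla^2f$ on the ball $\|x\|\le R$. By (3.3) and Taylor's formula at $w^k$,

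$$c\,d_k^2\le t_k-t_{k-1}\le t_k-t_l=f(w^k)-f(w^l)\le C\,d_k\delta+\kappa\delta^2.$$

If $\delta\le d_k$, this gives $c\,d_k\le(C+\kappa)\delta$. So in all cases, with $C'=\max\{1,(C+\kappa)/c\}$,

$$d_k\le C'\delta\le C'\sum_{i=1}^n|w_i^k-w_i^l|.$$

Along the class, each coordinate is monotone and stays in $[-R,R]$. The right-hand sides therefore telescope to a total of at most $2nRC'$. This bounds the sum of $d_k$ over all members of the class but the first, and there are finitely many classes. ∎

We can now deduce the theorem of [8].

**Theorem 3.5.** *Assume (2.2). For every $A^0\in\mathcal A$ and $B^0\in\mathcal B$, the iterates $(A^k,B^k)$ of Algorithm 1 have finite total length and converge to a critical pair $(A^*,B^*)$. In particular, $B^k$ converges to a critical point of Problem (1.1).*

*Proof.* Lemmas 3.1 and 3.4 give $\sum_kd_k<\infty$. Hence the iterates have finite length and converge to some $(A^*,B^*)$ in the closed set $\mathcal A\times\mathcal B$. Then $Y^k\to B^*$ and $G^k\to X^TB^*$, so (3.1) yields the first condition in (2.1). Passing to the limit in (3.2), along a subsequence on which the bounded symmetric matrices $S^k$ converge, yields the second. ∎

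## 4. AN EXAMPLE WITH LARGE STEP SIZES

The statement of [8, Theorem 3.5] does not repeat the step size hypotheses of the lemma on which it relies. The following example, which plays no part in the proof above, shows that they cannot simply be dropped. Take $K=1$, $\theta=1$, and

$$X=\begin{pmatrix}5&0&3&3\\0&5&3&-3\end{pmatrix},\qquad A^0=(1,1,1,1)^T,\qquad B^0=(1,0)^T.$$

For $j\ge1$, let $\Gamma_j\subset\mathbb R^2$ be the open sector between the angles $(j-1)\pi/4$ and $j\pi/4$. On $\Gamma_j$, the vector $\operatorname{sign}(X^Ty)$ has a constant value $\sigma_j\in\{\pm1\}^4$. We have $X\sigma_1=(11,5)^T$ and $X\sigma_2=(5,11)^T$, and increasing $j$ by two rotates $X\sigma_j$ by $\pi/2$. The unit vectors $u_j=X\sigma_j/\sqrt{146}$ satisfy

$$\begin{aligned}\sqrt{146}\,(2u_1-B^0)&=(22-\sqrt{146},\,10)^T\in\Gamma_2,\\ \sqrt{146}\,(2u_2-u_1)&=(-1,17)^T\in\Gamma_3,\\ \sqrt{146}\,(2u_3-u_2)&=(-15,11)^T\in\Gamma_4.\end{aligned}$$

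Put $u_0=B^0$. By rotation, $2u_k-u_{k-1}\in\Gamma_{k+1}$ for every $k\ge1$. Choose $\varepsilon\in(0,1)$ so that the closed discs of radius $3\varepsilon$ about these finitely many points lie in their sectors. For all sufficiently large $\alpha$ and $\beta$, the following hold for every $k\ge1$:

- If $A^k=\sigma_k$, then $\|B^k-u_k\|\le\varepsilon$, whatever the unit vector $B^{k-1}$.
- If $\|Y^k-(2u_k-u_{k-1})\|\le3\varepsilon$, then $A^{k+1}=\sigma_{k+1}$, whatever $A^k\in\mathcal A$.

Since $X^TB^0\ge0$, we have $A^1=\sigma_1$. By induction, $\|B^k-u_k\|\le\varepsilon$ for all $k$. As $u_{k+4}=-u_k$ for $k\ge1$, the sequence $\{B^k\}$ does not converge.

## 5. CONCLUSIONS

We proved the global convergence of APAM for $\ell_1$-PCA under the single condition $\alpha\beta\theta^2L^2<2$, with no assumption on the data or the initialization. An eigenvalue argument and a telescoping sum take the place of the KŁ inequality and the abstract descent theorem. Since Lemmas 3.2–3.4 hold for every polynomial, the same proof gives summable steps for any method whose iterates lift to a bounded sequence satisfying (3.3).

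## 6. REFERENCES

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137(1-2):91–129, 2013.

[2] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4):1205–1223, 2007.

[3] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362(6):3319–3363, 2010.

[4] R. I. Boţ and D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. arXiv:1801.01994, 2018.

[5] W. Fulton. *Algebraic Curves: An Introduction to Algebraic Geometry*. W. A. Benjamin, 1969.

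[6] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27:1–23, 2003.

[7] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

[8] P. Wang, H. Liu, and A. M.-C. So. Globally convergent accelerated proximal alternating maximization method for L1-principal component analysis. In *IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2019.

[9] P. Wang, H. Liu, and A. M.-C. So. Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis. arXiv:2107.07107, 2021.

[10] Y. Yang. On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA. arXiv:2302.07712, 2023.
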